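# Exact Minimax Rates of Continuous-time Accelerated Methods for Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly how far a second-order gradient dynamics can reduce the error of a strongly convex function in a given time. Ushiyama, Sato and Matsuo (2024) bounded this error for the ordinary differential equation (ODE) models of the triple momentum method and the information-theoretic exact method. Their function-value bounds lose an arbitrarily small part of the exponent, and they left lower bounds open. We construct damping coefficients that remove the loss and attain the best possible constant, for every horizon and every weighting of the initial gap and squared distance. The matching lower bound holds for all nonnegative dampings, including feedback laws. It extends to dynamics with memory in a form that is invariant under time rescaling, and it also gives the exact constant for the distance to the minimizer. Finally, we show that an arbitrarily small shift of the gradient increases the optimal exponent, and we bound the increase.

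## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and $\mu$-strongly convex. We study the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x)$$

through the continuous-time model

$$\ddot x(t)+\alpha(t)\dot x(t)+2\nabla f\big(x(t)+\beta(t)\dot x(t)\big)=0,\qquad x(0)=x_0,\quad \dot x(0)=0. \tag{1}$$

For $\beta=0$, the damping $\alpha=3\sqrt\mu$ models the triple momentum method (TMM), and $\alpha=3\sqrt\mu\coth(\sqrt\mu t)$ models the information-theoretic exact method (ITEM).

Ushiyama, Sato and Matsuo (2024), cited below as USM, analyzed (1) with a continuous performance estimation problem, which they named cPEP⋆. Without smoothness of $f$, they obtained the rate $e^{-2\sqrt\mu t}$ for the squared distance and $e^{-(2\sqrt\mu-\varepsilon)t}$ for the function value. They call a rate optimal when it agrees with that of an optimal discrete method, and they point out the absence of lower bounds for the ODEs themselves.

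Discrete lower bounds do not fill this gap. They count gradient evaluations, whereas a trajectory evaluates a continuum of gradients. On the usual tridiagonal hard quadratic, for instance, all coordinates start to move immediately. It was therefore conceivable that an oscillating damping, a feedback law or a memory term could improve even the exponent. We show that none of them can, and we find the exact optimal constants.

### 1.1 Contributions

**Optimal dampings.** Theorem 3.1 gives a damping for each horizon, each weighted initial condition and each performance measure in a one-parameter family. It contains the first halves of Theorems 3.1 and 3.3 of USM. It improves their second halves by a factor of order $\sqrt\mu T$, even after their free parameter has been optimized for the horizon $T$.

**Matching lower bounds.** Theorem 3.2 shows that none of these constants can be lowered. A single smooth function is hard for all dampings at once. Corollary 3.3 then evaluates the performance estimation problem of USM, minimized over the damping.

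**The effect of shifted gradients.** Theorem 3.4 attains an exponent larger than $2\sqrt\mu$ with any small constant $\beta>0$. Theorem 3.5 limits what a bounded shift and a finite smoothness constant can gain.

### 1.2 Notations and settings

Throughout, $\mu>0$. The class $\mathcal F_{\mu,L}$ consists of the differentiable $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. For $L=\infty$ the Lipschitz condition is dropped. The minimizer is $x^\star$ and the minimum is $f^\star$. For nonnegative weights $w=(w_1,w_2)\neq0$, put

$$\Delta=f(x_0)-f^\star,\qquad D=\|x_0-x^\star\|^2,\qquad I_w=w_1\Delta+w_2D.$$

Our performance measures are the squared distance and

$$\mathcal P_\theta(z)=f(z)-f^\star-\Big(\frac\mu2-\theta\Big)\|z-x^\star\|^2,\qquad 0\le\theta\le\frac\mu2 .$$

Thus $\mathcal P_{\mu/2}=f-f^\star$. The function $\mathcal P_0$ is convex, and both it and its gradient vanish at $x^\star$. Hence

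$$0\le\mathcal P_0(z)\le\langle\nabla\mathcal P_0(z),z-x^\star\rangle. \tag{2}$$

In (1), $\alpha$ is continuous and bounded below on $(0,T]$, and $\beta$ is continuous on $[0,T]$. Solutions belong to $C^1([0,T])\cap C^2((0,T])$. By variation of constants, (1) is equivalent to

$$\dot x(t)=-2\int_0^te^{-\int_s^t\alpha}\,\nabla f\big(x(s)+\beta(s)\dot x(s)\big)\,ds,\qquad x(0)=x_0. \tag{3}$$

For $L<\infty$, Picard iteration gives a unique solution. For $L=\infty$, our upper bounds apply to every solution.

### 1.3 Related works

#### 1.3.1 Rates of ODE models

Second-order models of momentum methods go back to Polyak (1964) and Su et al. (2014). Kim and Yang (2023) introduced performance estimation in continuous time, after the discrete theory of Drori and Teboulle (2014), and analyzed the TMM and ITEM ODEs.

For *constant* damping the best exponent is known. Aujol et al. (2022) obtained the function-value exponent $2\sqrt\mu$ in the normalization (1). Pasechnyuk-Vilensky and Takáč (2026) determined the worst-case exponent for every constant damping. Their hard trajectories are built for the given damping. Our results concern the exact finite-horizon error and a comparison with all dampings.

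Muehlebach and Jordan (2020) derived asymptotic lower bounds for a class of autonomous dynamics by linearization. Ushiyama et al. (2025) removed the ambiguity of time rescaling through the stability of discretizations, and again noted that lower bounds were missing.

#### 1.3.2 Exact oracle complexity

In discrete time, ITEM (Taylor & Drori, 2022) attains the distance lower bound of Drori and Taylor (2022). Kim et al. (2026) described ITEM-f, which reduces function values from an initial function-value bound. They also stated a convergence bound for its ODE, without a detailed proof. That is the setting $w=(1,0)$, $\theta=\mu/2$ of Theorem 3.1, and we claim no priority for the upper bound there.

The closest work is Drori (2026), which determines the exact discrete complexity of function values under weighted initial conditions. Theorem 3.1 with $\theta=\mu/2$ is a continuous counterpart of his upper bound. We borrow two ideas from his hard instance, which refines that of Drori and Taylor: the triangular arrangement of vertices with two independent off-diagonal sequences, and the use of convex weights on those vertices to handle the minimizer. Zero-chains, including versions that tolerate small perturbations, were formalized by Carmon et al. (2020). The new ingredient here is a sharp bound on the *time* that a trajectory needs to pass each link of such a chain.

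### 1.4 Brief review of the bounds from cPEP⋆

For $\beta=0$, Theorems 3.1 and 3.3 of USM give

$$f(x(T))-f^\star\le\frac{2\mu}{4\mu-\sigma^2}e^{-\sigma T}\Big(\Delta+\frac\mu2D\Big)\quad\text{for }\alpha=\sigma+\frac{2\mu}\sigma,\ \ \sqrt{2\mu}\le\sigma<2\sqrt\mu,$$

$$f(x(T))-f^\star\le\frac{\mu}{\mu-\sigma^2}\frac{\sigma^2}{\sinh^2(\sigma T)}D\quad\text{for }\alpha=3\sigma\coth(\sigma t),\ \ 0<\sigma<\sqrt\mu .$$

Both prefactors diverge at the upper endpoint of $\sigma$. At that endpoint the theorems instead bound $\mathcal P_0(x(T))$ and the distance of an extrapolated point to $x^\star$. Theorem D.1 of USM uses $\beta>0$ to improve the first prefactor, with an exponent that is still below $2\sqrt\mu$.

### 1.5 Our setting for lower bounds

We use only one property of a second-order dynamics: its velocity is built up by integrating gradients.

**Definition 1.1.** Let $K\ge0$ be continuous on $\{(t,s):0\le s\le t\le S\}$, where $S>0$. A *$K$-trajectory* of $(f,x_0)$ is an absolutely continuous curve $x:[0,S]\to\mathbb R^d$ such that $x(0)=x_0$ and

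$$|\dot x_i(t)|\le\int_0^tK(t,s)\,|\partial_if(x(s))|\,ds\qquad\text{for all } i\text{ and almost all }t. \tag{4}$$

An *output* of the trajectory is any point $z$ with $z_i=x_{0,i}$ for every $i$ such that $\partial_if(x(\cdot))$ vanishes identically. The *intrinsic duration* of $K$ is

$$\tau(K)=\int_0^S\sqrt{K(t,t)/2}\,dt .$$

Outputs include $x(S)$ and all points of $x_0+\operatorname{span}\{\nabla f(x(t)):t\le S\}$. The definition covers the following dynamics.

- **ODE (1) with $\beta=0$ and $\alpha\ge0$.** By (3), we may take $K\equiv2$, so $\tau(K)=S$. The damping may depend on $f$ and on the trajectory in any way. Coordinatewise damping and resets of the velocity to zero also preserve (4).
- **Negative damping.** If $\alpha\ge-M$, take $K=2e^{M(t-s)}$. Again $\tau(K)=S$.
- **Memory.** For the models $\dot x(t)=-\int_0^tH(t,s)\nabla f(x(s))\,ds$ of Kim and Yang (2023), take any continuous $K\ge|H|$.

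An increasing $C^1$ time change $\varphi$ replaces $K$ by $\dot\varphi(t)\dot\varphi(s)K(\varphi(t),\varphi(s))$. This leaves $\tau(K)$ unchanged.

### 1.6 Key ODE model and summary of results

For the initial quantity $\Delta+\frac\mu2D$ of Theorem 3.1 of USM, an optimal ODE for function values is

$$\ddot x+3\sqrt\mu\,\tanh\!\big(\sqrt\mu(T-t)+\operatorname{arsinh}1\big)\,\dot x+2\nabla f(x)=0. \tag{5}$$

Table 1 lists the principal special cases of our results.

*Table 1: Ratio of the final error to the initial quantity, with $\vartheta=\sqrt\mu T$. The bounds of USM are optimized over $\sigma$, and $\sim$ refers to $\vartheta\to\infty$.*

| Error | Initial quantity | Upper bound of USM | Exact minimax value |
|---|---|---|---|
| function value | $\Delta+\frac\mu2D$ | $\sim\frac e2\,\vartheta e^{-2\vartheta}$ | $(\cosh\vartheta+\frac1{\sqrt2}\sinh\vartheta)^{-2}\sim8(3-2\sqrt2)e^{-2\vartheta}$ |
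| function value | $D$ | $\sim4e\mu\,\vartheta e^{-2\vartheta}$ | root of (12), $\sim32(3-2\sqrt2)\mu e^{-2\vartheta}$ |
| squared distance | $\Delta+\frac\mu2D$ | $e^{-2\vartheta}/\mu$ | $e^{-2\vartheta}/\mu$ |
| squared distance | $D$ | $\cosh^{-2}\vartheta$ | $\cosh^{-2}\vartheta$ |

## 2 Minimax performance estimation problem

We outline the argument on the example

$$\inf_{\alpha\ge0}\ \sup_{f\in\mathcal F_{\mu,\infty},\ x_0\ne x^\star}\ \frac{f(x(T))-f^\star}{\Delta+\frac\mu2D},\qquad x\text{ solves (1) with }\beta=0 .$$

Here $\theta=\mu/2$ and $w=(1,\mu/2)$. Complete proofs for general $\theta$ and $w$ are in Appendices A–C.

### 2.1 Choosing the damping

For $\beta=0$, the dual problem (30) of USM imposes two differential inequalities on a multiplier $\lambda$:

$$2\alpha\lambda-3\dot\lambda\ge0,\qquad\frac d{dt}\big(2\mu\lambda-\alpha\dot\lambda+\ddot\lambda\big)\ge0 .$$

We regard $\alpha$ as an unknown and make both of them equalities. This is achieved by $\lambda=u^2$ and $\alpha=3\dot u/u$, where $u$ solves the Duffing equation $\ddot u=\mu u-2\theta u^3$. In the example, the appropriate solution is

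$$u(t)=\Big(\cosh\sqrt\mu(T-t)+\tfrac1{\sqrt2}\sinh\sqrt\mu(T-t)\Big)^{-1}.$$

It produces ODE (5) and the estimate

$$f(x(T))-f^\star+\frac\mu2\Big\|x(T)+\frac{\dot x(T)}{\sqrt{2\mu}}-x^\star\Big\|^2\le\frac{\Delta+\frac\mu2D}{\big(\cosh\sqrt\mu T+\frac1{\sqrt2}\sinh\sqrt\mu T\big)^2}. \tag{6}$$

### 2.2 A chain with finite propagation speed

Let $d=n+1$, and take $a,b,\gamma\in\mathbb R^d$ with $a_i>0$ and $b_i,\gamma_i\ge0$. Define $p_0,\dots,p_{d+1}\in\mathbb R^d$ by

$$(p_k)_i=\begin{cases}-b_i,&i<k,\\ \gamma_i,&i=k,\\ -\mu a_i,&i>k,\end{cases}\qquad 1\le i\le d. \tag{7}$$

Let $C$ be their convex hull. For $\delta>0$, set

$$f(x)=\frac\mu2\|x\|^2+\max_{p\in C}\Big\{\langle p,x\rangle-\frac\delta2\|p\|^2\Big\},\qquad x_0=a. \tag{8}$$

The maximum is the conjugate of a $\delta$-strongly convex function. Therefore $f\in\mathcal F_{\mu,\mu+1/\delta}$ and $\nabla f(x)=\mu x+p(x)$, where $p(x)$ is the maximizer.

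Write $g_k=\gamma_k+\mu a_k$ and $\ell_k=\gamma_k+b_k$. We say that the chain has *margin* $m\ge0$ if

$$\ell_ka_k-g_{k+1}a_{k+1}>(m+\delta)\,\ell_kg_k\qquad(1\le k\le n). \tag{9}$$

Under (9), coordinate $k+1$ feels no force until coordinate $k$ has moved farther than $mg_k$. Up to that moment, the acceleration of coordinate $k$ due to the gradient is at most about $2g_k$. Each link therefore takes time at least about $\sqrt m$, whatever the earlier coordinates do.

### 2.3 Matching the two bounds

The function $u$ that defines the damping also defines the hard instance. With $h=T/n$ and $s_k=(k-1)h$, we choose

$$a_k=\frac{\sqrt h}{\dot u(s_k)},\qquad b_k=2\theta u(s_k)^2a_k,\qquad g_k=\frac1{\sqrt h\,u(s_k)}\qquad(1\le k\le d),\qquad\delta=h^3. \tag{10}$$

The Duffing equation makes the available margin asymptotic to $h^2$. The last coordinate thus stays fixed until almost time $T$. Minimizing over all other coordinates leaves an error that, as $n\to\infty$, matches the right-hand side of (6).

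## 3 Main results

### 3.1 For unshifted gradients

Fix $\theta\in[0,\mu/2]$, weights $w$ and a horizon $T>0$. For $\rho>0$ with $\rho w_1<1$, put

$$u_0=\sqrt{\rho w_1},\qquad q_0=\rho\Big(w_2-\frac\mu2w_1\Big),\qquad q(v)=q_0+\mu v^2-\theta v^4. \tag{11}$$

By Lemma A.1, $q>0$ on $[u_0,1]$, and exactly one $\rho=\rho_\theta(T,w)$ satisfies

$$\int_{u_0}^1\frac{dv}{\sqrt{q(v)}}=T. \tag{12}$$

For this $\rho$, define the *profile* $u$ by $\dot u=\sqrt{q(u)}$ and $u(0)=u_0$. It is smooth on $[0,T]$, and

$$\dot u>0,\qquad u(T)=1,\qquad\dot u^2=q_0+\mu u^2-\theta u^4,\qquad\ddot u=\mu u-2\theta u^3. \tag{13}$$

We also set $\omega=\dot u(T)^2$ and

$$\rho_{\rm dist}(T,w)=\Big(\sqrt{\mu w_1}\,\sinh\sqrt\mu T+\sqrt{w_2+\tfrac\mu2w_1}\,\cosh\sqrt\mu T\Big)^{-2}.$$

**Theorem 3.1.** *Let $f\in\mathcal F_{\mu,\infty}$, and let $x$ solve (1) with $\alpha=3\dot u/u$ and $\beta=0$. Put $z=x(T)+\dot x(T)/(2\sqrt\omega)$. Then*

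$$\mathcal P_\theta(x(T))+\omega\|z-x^\star\|^2\le\rho_\theta(T,w)\,I_w .$$

*For $\theta=0$, the damping does not depend on $T$, and $\|z-x^\star\|^2\le\rho_{\rm dist}(T,w)\,I_w$.*

For $\theta=0$, the weights $(1,\mu/2)$ and $(0,1)$ give the TMM and ITEM ODEs, together with inequalities (21) and (23) of USM. For $\theta=\mu/2$, they give the first two rows of Table 1. Our main theorem states that all these constants are exact.

**Theorem 3.2.** *Let $K$ be any kernel as in Definition 1.1 with $\tau(K)\le T$.*

*(i) For every $\rho'<\rho_\theta(T,w)$, there are $L<\infty$, $f\in\mathcal F_{\mu,L}$ and $x_0\ne x^\star$ such that every output $z$ of every $K$-trajectory satisfies*

$$\mathcal P_\theta(z)\ge\rho'I_w .$$

*(ii) For every $\rho'<\rho_{\rm dist}(T,w)$, there are $L<\infty$, $f\in\mathcal F_{\mu,L}$ and $x_0\ne x^\star$ such that every output $z$ of every $K$-trajectory satisfies*

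$$\|z-x^\star\|^2\ge\rho'I_w .$$

With $K\equiv2$, the function is fixed before the damping is selected. A nonnegative damping designed with full knowledge of $f$, followed by an exact search over the span of all observed gradients, therefore has no better guarantee than Theorem 3.1. Part (ii) shows that the TMM and ITEM ODEs are minimax optimal for the distance at every time, each for its own initial quantity. Since $\|\nabla f(z)\|\ge\mu\|z-x^\star\|$, it also shows that the order $e^{-\sqrt\mu T}$ of the gradient norm in Table 2 of USM cannot be improved.

USM constrain $\Delta$ and $D$ separately. The value of that problem follows as well.

**Corollary 3.3.** *For $R_1,R_2>0$ and solutions of (1) with $\beta=0$,*

$$\inf_{\alpha\ge0}\ \sup_{\substack{f\in\mathcal F_{\mu,\infty},\ x_0\\ \Delta\le R_1,\ D\le R_2}}\mathcal P_\theta(x(T))=\min_{\substack{w\ge0\\ w_1+w_2=1}}\rho_\theta(T,w)\,(w_1R_1+w_2R_2).$$

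*The damping of Theorem 3.1 for a minimizing $w$ attains the infimum.*

### 3.2 For shifted gradients

Theorem 3.2 does not cover $\beta\ne0$, and its conclusion is false there.

**Theorem 3.4.** *Let $f\in\mathcal F_{\mu,\infty}$, $0<\kappa\le1$ and $r=\sqrt{(1+\kappa)\mu}$. Let $x$ solve (1) with*

$$\alpha=\frac{3+\kappa}{(1+\kappa)^2}\,r,\qquad\beta=\frac\kappa r .$$

*Then, for all $t\ge0$,*

$$f\big(x(t)+\beta\dot x(t)\big)-f^\star\le\frac{1+\kappa}{2\kappa}\,e^{-2rt}\Big(\Delta+\frac{1-\kappa}{1+\kappa}\cdot\frac\mu2D\Big).$$

In terms of the shift, the exponent is $2r=\mu\beta+\sqrt{4\mu+\mu^2\beta^2}$ for $0<\beta\le1/\sqrt{2\mu}$. At $\kappa=1$, the point $x+\beta\dot x$ simply follows a gradient flow. Faster rates from the closely related Hessian-driven damping also appear in Apidopoulos et al. (2025). The point of Theorem 3.4 is that every small shift already exceeds $2\sqrt\mu$. The next theorem bounds the gain.

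**Theorem 3.5.** *Let $0<\varepsilon\le1/4$, $L\ge\mu(1+\varepsilon^{-3})$ and $T>0$. In dimension $d=\lceil\sqrt\mu T/\varepsilon\rceil+1$, there are $f\in\mathcal F_{\mu,L}$ and $x_0\ne x^\star$ with $\Delta\le\frac32\mu D$ and the following property. If $x$ solves (1) with any $\alpha\ge0$ and any $|\beta|\le\varepsilon^2/\sqrt\mu$, then*

$$\|z-x^\star\|^2\ge\tfrac13\,e^{-2(1+4\varepsilon)\sqrt\mu\,t}\,D\qquad\text{for all }t\in[0,T]\text{ and }z\in x(t)+\mathbb R\dot x(t).$$

**Remark 3.6.** Let $\sigma^\star(\nu)$ be the supremum of the exponents $\sigma$ for which some $\alpha\ge0$ and $|\beta|\le\nu/\sqrt\mu$ give $f(x+\beta\dot x)-f^\star=O(e^{-\sigma t})(\Delta+\frac\mu2D)$ uniformly over $\mathcal F_{\mu,\infty}$. Theorems 3.4 and 3.5 yield

$$\nu+\sqrt{4+\nu^2}\ \le\ \sigma^\star(\nu)/\sqrt\mu\ \le\ 2+8\sqrt\nu\qquad(0<\nu\le1/16).$$

High-resolution ODEs have $\beta=O(L^{-1/2})$. By Theorem 3.5, their worst-case exponent on $\mathcal F_{\mu,L}$ is at most $2\sqrt\mu\,(1+O((\mu/L)^{1/4}))$.

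## 4 Discussions and conclusions

**Tightness of cPEP⋆.** The relaxation of USM discards the interpolation inequalities between distinct points of the trajectory. Theorem 3.1 uses none of them either. Corollary 3.3 therefore shows that, for $\beta=0$, nothing is lost by this relaxation once the damping is optimized.

**Time rescaling.** Theorem 3.2 depends on the kernel only through $\tau(K)$. Second-order models can thus be compared at equal intrinsic duration without reference to a discretization. The coefficient $2$ in (1) makes intrinsic duration equal to elapsed time.

**Remaining questions.** The dimension and smoothness constant of our hard functions grow as $\rho'$ approaches the optimal constant. We do not determine the minimax values in fixed dimension or for fixed $L$. The gap in Remark 3.6 also remains open.

## A Upper bounds for unshifted gradients

### A.1 The constant $\rho_\theta$

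**Lemma A.1.** *In (11), $q>0$ on $[u_0,1]$. Equation (12) has a unique solution $\rho_\theta(T,w)$, which is continuous in $(T,w)$.*

*Proof.* Write

$$q(v)=\rho w_2+\frac\mu2(v^2-u_0^2)+v^2\Big(\frac\mu2-\theta v^2\Big).$$

All three terms are nonnegative on $[u_0,1]$, and the second is positive for $v>u_0$. At $v=u_0<1$, the first is positive if $w_2>0$, and the third is positive if $w_1>0$. Hence $q>0$, and the integral $\mathcal T(\rho,w)$ in (12) is jointly continuous. Since $q(v)\le|q_0|+\mu v^2$, we have $\mathcal T\to\infty$ as $\rho\to0$.

It remains to show that $\mathcal T$ decreases strictly to $0$ as $\rho$ increases to $1/w_1\in(0,\infty]$.

Suppose that $w_2\ge\mu w_1/2$. Then $u_0$ and $q_0$ are nondecreasing in $\rho$, and at least one of them is strictly increasing. This gives the monotonicity. The limit follows from $q(v)\ge q_0+\mu v^2/2$.

Otherwise, $q_0=-cu_0^2$ with $c=\mu/2-w_2/w_1\in(0,\mu/2]$. Substituting $u_0=e^{-\Lambda}$ and $v=e^{-s\Lambda}$ gives

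$$\mathcal T=\sqrt\Lambda\int_0^1\Big(\frac{N_s(\Lambda)}\Lambda\Big)^{-1/2}ds,\qquad N_s(\Lambda)=\mu-ce^{-2(1-s)\Lambda}-\theta e^{-2s\Lambda}.$$

The function $N_s$ is concave with $N_s(0)\ge0$, so $N_s(\Lambda)/\Lambda$ is nonincreasing. Thus $\mathcal T/\sqrt\Lambda$ is positive and nondecreasing in $\Lambda$, which gives both claims.

Continuity of the root follows from joint continuity and strict monotonicity. ∎

### A.2 Proof of Theorem 3.1

Let $\xi=x-x^\star$ and $\zeta=\dot u\,\xi+\frac u2\dot\xi$. Define

$$V=u^2\mathcal P_0(x)+\theta u^4\|\xi\|^2+\|\zeta\|^2 .$$

This function is continuous on $[0,T]$. For $t>0$, equations (1) and (13) and the identity $\nabla f(x)=\nabla\mathcal P_0(x)+\mu\xi$ give

$$\dot\zeta=\ddot u\,\xi+\tfrac32\dot u\,\dot\xi+\tfrac u2\ddot\xi=\ddot u\,\xi-u\nabla f(x)=-2\theta u^3\xi-u\nabla\mathcal P_0(x).$$

Consequently,

$$\begin{aligned}\dot V&=2u\dot u\,\mathcal P_0+u^2\langle\nabla\mathcal P_0,\dot\xi\rangle+4\theta u^3\dot u\|\xi\|^2+2\theta u^4\langle\xi,\dot\xi\rangle-\langle2\dot u\,\xi+u\dot\xi,\ 2\theta u^3\xi+u\nabla\mathcal P_0\rangle\\&=2u\dot u\,\big(\mathcal P_0-\langle\nabla\mathcal P_0,\xi\rangle\big),\end{aligned}$$

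which is nonpositive by (2). The endpoint values are

$$V(0)=u_0^2\Big(\Delta-\frac\mu2D\Big)+(q_0+\mu u_0^2)D=\rho I_w,\qquad V(T)=\mathcal P_\theta(x(T))+\omega\|z-x^\star\|^2 .$$

This proves the first assertion. For $\theta=0$,

$$u(t)=\sqrt\rho\,\Big(\sqrt{w_1}\cosh\sqrt\mu t+\sqrt{w_2/\mu+w_1/2}\,\sinh\sqrt\mu t\Big).$$

Hence $\dot u/u$ is independent of $T$, and $\rho/\omega=\rho_{\rm dist}(T,w)$. Since $\mathcal P_0\ge0$, the distance bound follows. ∎

### A.3 The constants in Table 1

Let $\theta=\mu/2$. For $w=(1,\mu/2)$ we have $q_0=0$. The function $u$ of Section 2.1 is increasing and satisfies $\dot u^2=\mu u^2-\frac\mu2u^4$ and $u(T)=1$. It is therefore the profile, and $\rho=u(0)^2$, $\omega=\mu/2$. This gives (5) and (6).

For $w=(0,1)$, put $c=\rho/\mu$. Equation (12) reads

$$\sqrt\mu T=\operatorname{arsinh}(c^{-1/2})+\int_0^1\Big(\frac1{\sqrt{c+v^2-v^4/2}}-\frac1{\sqrt{c+v^2}}\Big)dv .$$

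As $T\to\infty$ we have $c\downarrow0$, and the integral increases to $\log(4-2\sqrt2)$. Thus

$$\rho\sim4(4-2\sqrt2)^2\mu e^{-2\sqrt\mu T}=32(3-2\sqrt2)\mu e^{-2\sqrt\mu T}.$$

## B Finite propagation speed

In this appendix, $f$ is given by (7)–(8) and has margin $m$. Let $e_i$ be the coordinate vectors. From (7),

$$p_0-p_1=-g_1e_1,\qquad p_k-p_{k+1}=\ell_ke_k-g_{k+1}e_{k+1}\ \ (1\le k\le n),\qquad p_d-p_{d+1}=\ell_de_d. \tag{14}$$

Together with (9), this gives

$$\langle p_j-p_{j+1},a\rangle\ge0\ \ (1\le j\le d),\qquad\max_{p\in C}\langle p,a\rangle=\langle p_1,a\rangle=g_1a_1-\mu\|a\|^2. \tag{15}$$

For $1\le k\le n$, let $C_k=\operatorname{conv}\{p_0,\dots,p_k\}$, and let $U_k$ be the interior of $\{x:p(x)\in C_k\}$. A point of $C_k$ has $i$-th coordinate $-\mu a_i$ for $i>k$, and its $k$-th coordinate lies in $[-\mu a_k,\gamma_k]$. Therefore, for $x\in U_k$,

$$\partial_if(x)=\mu(x_i-a_i)\ \ (i>k),\qquad|\partial_kf(x)|\le\mu|x_k-a_k|+g_k. \tag{16}$$

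**Lemma B.1.** *Let $1\le k\le n$. If $x_i=a_i$ for all $i>k$ and $|x_k-a_k|\le mg_k$, then $x\in U_k$.*

*Proof.* Let $\hat p(x')$ maximize $\langle p,x'\rangle-\frac\delta2\|p\|^2$ over $C_k$, and put $v(x')=x'-\delta\hat p(x')$. Both maps are continuous, since $\hat p(x')$ is the projection of $x'/\delta$ onto $C_k$. The optimality condition is

$$\langle p_j-\hat p(x'),v(x')\rangle\le0\qquad(0\le j\le k). \tag{17}$$

At $x'=x$ we have $v_i=(1+\delta\mu)a_i$ for $i>k$, and

$$v_k\ge a_k-mg_k-\delta\gamma_k=(1+\delta\mu)a_k-(m+\delta)g_k .$$

By (14) and (9),

$$\langle p_k-p_{k+1},v\rangle\ge(1+\delta\mu)(\ell_ka_k-g_{k+1}a_{k+1})-(m+\delta)\ell_kg_k>0 .$$

For $k<j\le d$, (14) and (15) give $\langle p_j-p_{j+1},v\rangle=(1+\delta\mu)\langle p_j-p_{j+1},a\rangle\ge0$. Summing, we get $\langle p_j-p_k,v(x)\rangle<0$ for every $j>k$.

These strict inequalities persist for $x'$ near $x$. Adding to them the case $j=k$ of (17) extends (17) to all $j\le d+1$. This is the optimality condition over $C$, so $p(x')=\hat p(x')\in C_k$ near $x$. ∎

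The lemma puts no condition on $x_1,\dots,x_{k-1}$. This is why the next result needs so little information about the dynamics.

**Lemma B.2.** *Let $W\ge0$ be continuous on $\{0\le s\le t\le S\}$, and let $0=t_0<\dots<t_n=S$. Suppose that*

$$\int_{t_{k-1}}^tW(t,s)\,ds\le\eta<\frac1\mu\qquad(t_{k-1}\le t\le t_k,\ 1\le k\le n),$$

*and that the chain has margin $m=\eta/(1-\mu\eta)$. Let $y:[0,S]\to\mathbb R^d$ be continuous, with*

$$|y_i(t)-a_i|\le\int_0^tW(t,s)\,|\partial_if(y(s))|\,ds\qquad\text{for all }i,t. \tag{18}$$

*Then $y_i(t)=a_i$ and $\partial_if(y(t))=0$ whenever $1\le k\le n$, $i>k$ and $t\le t_k$.*

*Proof.* We use induction on $k$. At the start of step $k$, we know that $\partial_if(y(s))=0$ for $i\ge k$ and $0\le s<t_{k-1}$. For $k=1$ this is vacuous. For $i\ge k$ and $t\ge t_{k-1}$, the integral in (18) may therefore start at $t_{k-1}$. In particular $y_i(t_{k-1})=a_i$ for $i\ge k$, so $y(t_{k-1})\in U_k$ by Lemma B.1.

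Suppose that $y(t)\in U_k$ on $[t_{k-1},\bar t)$ for some $\bar t\in(t_{k-1},t_k]$. For $i>k$ and $t_{k-1}\le t\le\bar t$, (16) and (18) give

$$|y_i(t)-a_i|\le\mu\,(\max W)\int_{t_{k-1}}^t|y_i(s)-a_i|\,ds .$$

By Grönwall's inequality, $y_i=a_i$ on $[t_{k-1},\bar t]$. Similarly, $M=\max_{[t_{k-1},\bar t]}|y_k-a_k|$ satisfies $M\le\eta(\mu M+g_k)$, that is, $M\le mg_k$. Lemma B.1 now shows that $y(\bar t)\in U_k$.

Since $U_k$ is open, $y$ has no first exit time from $U_k$ in $[t_{k-1},t_k]$. The preceding argument thus applies with $\bar t=t_k$. Finally, (16) gives $\partial_if(y)=0$ on this interval for $i>k$. ∎

**Lemma B.3.** *Let $\tau(K)<T$. There is $\tau'<T$ such that the following holds for all large $n$, with $\eta=(\tau'/n)^2$. If the chain has margin $\eta/(1-\mu\eta)$, then every output $z$ of every $K$-trajectory of $(f,a)$ has $z_d=a_d$.*

*Proof.* Integrating (4) gives (18) with $y=x$ and $W(t,s)=\int_s^tK(t',s)\,dt'$.

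Choose $\varepsilon>0$ so small that $\chi(t)=\sqrt{K(t,t)/2+\varepsilon}$ satisfies $\tau':=\int_0^S\chi<T$. By uniform continuity, $K(t,s)\le2\chi(t)\chi(s)$ whenever $t-s$ is sufficiently small.

Define the partition by $\int_{t_{k-1}}^{t_k}\chi=\tau'/n$. Its mesh is at most $\tau'/(n\sqrt\varepsilon)$. For large $n$ and $t\in[t_{k-1},t_k]$, we therefore have

$$\int_{t_{k-1}}^tW(t,s)\,ds\le\iint_{t_{k-1}\le s\le t'\le t}2\chi(t')\chi(s)\,ds\,dt'=\Big(\int_{t_{k-1}}^t\chi\Big)^2\le\eta .$$

Lemma B.2 with $k=n$ gives $\partial_df(x(\cdot))\equiv0$, and hence $z_d=a_d$. ∎

## C Exact lower bounds

In Sections C.1 and C.2 we assume $w_1>0$ and $\tau(K)<T$. Section C.3 removes these restrictions. Under them, $u$ and $\dot u$ are bounded away from zero. All limits refer to $n\to\infty$, and the $O(\cdot)$ terms are uniform in the coordinate index. Put

$$G=\frac1{u\dot u},\qquad A=\int_0^T\frac{dt}{\dot u^2},\qquad J=\int_0^T\frac{u^4}{\dot u^2}\,dt .$$

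By (13),

$$-\dot G=\frac1{u^2}+\frac{\mu-2\theta u^2}{\dot u^2},\qquad\frac d{dt}(u^2G)=\frac{q_0+\theta u^4}{\dot u^2}. \tag{19}$$

Integrating the second identity gives

$$G(T)-\theta J=u_0^2G(0)+q_0A. \tag{20}$$

### C.1 Bound on $\mathcal P_\theta$

We use the data (10). For large $n$, all $\gamma_k=g_k-\mu a_k$ are positive, so (8) is defined. Moreover, $\delta\max_{p\in C}\|p\|^2=O(h^2)$.

**The margin.** We have $g_ka_k=G(s_k)$. For $k\le n$, the first identity in (19) gives

$$\ell_ka_k-g_{k+1}a_{k+1}=G(s_k)-G(s_{k+1})-h\,\frac{\mu-2\theta u(s_k)^2}{\dot u(s_k)^2}=\frac h{u(s_k)^2}+O(h^2).$$

The margin required by Lemma B.3 is $m=(\tau'/T)^2h^2+O(h^4)$. Since $\ell_kg_k=1/(hu(s_k)^2)+O(1)$,

$$(m+\delta)\ell_kg_k=\Big(\frac{\tau'}T\Big)^2\frac h{u(s_k)^2}+O(h^2).$$

As $\tau'<T$, condition (9) holds for large $n$. Every output then has $z_d=a_d$.

**The minimizer.** If $\theta=0$, then $p_{d+1}=0\in C$, so $x^\star=0$ and $f^\star=0$. For general $\theta$, we find a point of $C$ close to $0$.

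Since $2q_0\ge-\mu u_0^2$ and $u_0<1$, we have $\mu^2+4\theta q_0>0$. Define

$$\Pi(t)=c\,\big(2q_0+\mu u(t)^2\big),\qquad c=\frac{2\theta}{\mu^2+4\theta q_0}.$$

This function is nondecreasing, and

$$\Pi(0)=2c\rho w_2\ge0,\qquad\Pi(T)=\frac{2\theta\mu+4\theta q_0}{\mu^2+4\theta q_0}\le1 .$$

Using (13) and $2\theta-4\theta cq_0=c\mu^2$, we obtain

$$\frac{\dot u\,\dot\Pi}u=2c\mu\,(q_0+\mu u^2-\theta u^4)=\mu\Pi+2\theta u^2(1-\Pi). \tag{21}$$

Set $\Pi_0=0$, $\Pi_k=\Pi(s_k)$ for $1\le k\le d$, $\Pi_{d+1}=\Pi_d$ and $\Pi_{d+2}=1$. Then

$$\bar p=\sum_{k=0}^{d+1}(\Pi_{k+1}-\Pi_k)\,p_k\in C,\qquad\bar p_i=(\Pi_{i+1}-\Pi_i)\gamma_i-\mu a_i\Pi_i-b_i(1-\Pi_{i+1}).$$

For $i\le n$, the terms of order $\sqrt h$ cancel by (21), so $\bar p_i=O(h^{3/2})$. Also $\bar p_d=O(\sqrt h)$. Thus $\|\bar p\|\to0$. From

$$0\ge f(0)\ge f^\star\ge\frac\mu2\|x^\star\|^2-\|\bar p\|\,\|x^\star\|-\frac\delta2\|\bar p\|^2$$

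we conclude that $\|x^\star\|\to0$ and $f^\star\to0$.

**The initial data.** Riemann sums give $\|a\|^2\to A$ and $\|b\|^2\to4\theta^2J$. By (15),

$$D\to A,\qquad\Delta\to G(0)-\frac\mu2A,\qquad\rho I_w\to u_0^2G(0)+q_0A. \tag{22}$$

All three limits are positive, because $A>0$ and $\Delta\ge\mu D/2$.

**The final error.** Take $p=p_d=\ell_de_d-b$ in (8). For every $z$ with $z_d=a_d$,

$$\mathcal P_\theta(z)\ge\ell_da_d+\theta\|z\|^2-\big\langle b-(\mu-2\theta)x^\star,z\big\rangle-\Big[\frac\delta2\|p_d\|^2+f^\star+\Big(\frac\mu2-\theta\Big)\|x^\star\|^2\Big].$$

The bracket tends to $0$, and $\ell_da_d\to G(T)$. For $\theta=0$, the terms containing $z$ vanish. For $\theta>0$, their sum is at least

$$-\frac1{4\theta}\|b-(\mu-2\theta)x^\star\|^2,$$

which tends to $-\theta J$. In both cases, (20) and (22) give

$$\liminf_{n\to\infty}\ \inf_{z:\,z_d=a_d}\frac{\mathcal P_\theta(z)}{I_w}\ge\rho_\theta(T,w). \tag{23}$$

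### C.2 Bound on the distance

Take $\theta=0$ in (10), and replace the data of the last coordinate by

$$a_d=\sqrt{G(T)/\mu},\qquad\gamma_d=0,\qquad g_d=\mu a_d .$$

The product $g_da_d=G(T)$ is unchanged, so (9) is unchanged. For large $n$, every output again has $z_d=a_d$. Since $b=0$, we still have $x^\star=0$ and $f^\star=0$. Therefore

$$\|z-x^\star\|^2\ge G(T)/\mu .$$

Now $D\to A+G(T)/\mu$, and (15) gives $\Delta+\frac\mu2D\to G(0)$. By (20) and $\omega=q_0+\mu$,

$$\rho I_w=u_0^2\Big(\Delta+\frac\mu2D\Big)+q_0D\ \longrightarrow\ G(T)+\frac{q_0G(T)}\mu=\frac{\omega G(T)}\mu .$$

Hence

$$\liminf_{n\to\infty}\ \inf_{z:\,z_d=a_d}\frac{\|z-x^\star\|^2}{I_w}\ge\frac\rho\omega=\rho_{\rm dist}(T,w). \tag{24}$$

### C.3 Proof of Theorem 3.2

We may assume $\rho'>0$. By Lemma A.1, there is $\varepsilon>0$ such that $T'=T+\varepsilon$ and $w'=(w_1+\varepsilon,w_2)$ satisfy $\rho_\theta(T',w')>\rho'$. Since $\tau(K)<T'$ and $w'_1>0$, (23) applies to $(T',w')$. For large $n$, every output therefore satisfies

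$$\mathcal P_\theta(z)\ge\rho'I_{w'}\ge\rho'I_w .$$

This proves (i). Part (ii) follows in the same way from (24) and the continuity of $\rho_{\rm dist}$. ∎

### C.4 Proof of Corollary 3.3

Let $\Phi(T)$ denote the right-hand side. By Lemma A.1 and compactness, the minimum exists and $\Phi$ is continuous. Theorem 3.1 gives a damping whose worst case is at most $\Phi(T)$.

For the converse, take $K\equiv2$ with $S=T$, and fix $T'>T$. For $w=(w_1,1-w_1)$ with $0<w_1\le1$, apply Section C.1 with horizon $T'$. The limits of $D$ and $\Delta$ in (22) are

$$\bar D=\int_{u_0}^1q(v)^{-3/2}dv,\qquad\bar\Delta=\frac1{u_0\sqrt{q(u_0)}}-\frac\mu2\bar D .$$

They are continuous in $w_1$. As $w_1\to0$, we have $u_0\to0$ and $q_0\to\rho_\theta(T',(0,1))>0$, so $\bar\Delta/\bar D\to\infty$. By the intermediate value theorem, one of two cases occurs:

- $\bar\Delta/\bar D=R_1/R_2$ for some such $w$;
- $\bar\Delta/\bar D>R_1/R_2$ for $w=(1,0)$.

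Fix the corresponding $w$.

Replacing $(f,x_0)$ by $(c^2f(\cdot/c),\,cx_0)$ preserves $\mathcal F_{\mu,L}$, multiplies trajectories by $c$, and multiplies $\Delta$, $D$ and $\mathcal P_\theta$ by $c^2$. Choose $c^2=\min\{R_1/\Delta,R_2/D\}$. The scaled instances satisfy both constraints, and in either case $c^2I_w\to w_1R_1+w_2R_2$. By (23), the worst case of every $\alpha\ge0$ is at least

$$\rho_\theta(T',w)(w_1R_1+w_2R_2)\ge\Phi(T').$$

Letting $T'\downarrow T$ completes the proof. ∎

## D Shifted gradients

### D.1 Proof of Theorem 3.4

Replacing $x(t)$ by $x(t/r)$ and $f$ by $f/r^2$, we may assume $r=1$. Then $\mu=1/(1+\kappa)$ and $\beta=\kappa$. Put

$$y=x+\kappa\dot x,\qquad X=e^t(x-x^\star),\qquad Y=e^t(y-x^\star)=(1-\kappa)X+\kappa\dot X,\qquad c=\frac{1-\kappa}{(1+\kappa)^2}.$$

We have $\alpha+2\mu\kappa=2+c$ and $2\mu-1-c=\kappa c$. Equation (1) therefore becomes

$$\ddot X+c\dot X+\kappa cX=-2e^t\nabla\mathcal P_0(y).$$

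By (2),

$$\frac d{dt}\big(e^{2t}\mathcal P_0(y)\big)\le\big\langle e^t\nabla\mathcal P_0(y),\,Y+\dot Y\big\rangle=-\frac12\big\langle\ddot X+c\dot X+\kappa cX,\ \kappa\ddot X+\dot X+(1-\kappa)X\big\rangle. \tag{25}$$

Define

$$Q=\frac{(1-\kappa)\|X+\dot X\|^2+4\kappa\|\dot X\|^2}{4(1+\kappa)^2}=\frac{1+\kappa c}4\|\dot X\|^2+\frac c2\langle\dot X,X\rangle+\frac c4\|X\|^2 .$$

Expanding shows that the right-hand side of (25) equals

$$-\dot Q-\frac\kappa2\Big\|\ddot X+\frac{1-\kappa}{1+\kappa}X\Big\|^2 .$$

Hence $E=e^{2t}\mathcal P_0(y)+Q$ is nonincreasing. Since $X(0)=\dot X(0)=x_0-x^\star$,

$$E(0)=\Delta-\frac\mu2D+\frac D{(1+\kappa)^2}=\Delta+\frac{1-\kappa}{1+\kappa}\cdot\frac\mu2D .$$

Next, write $Y=(1-\kappa)(X+\dot X)+(2\kappa-1)\dot X$. The Cauchy–Schwarz inequality gives

$$\|Y\|^2\le\Big(1-\kappa+\frac{(2\kappa-1)^2}{4\kappa}\Big)\,4(1+\kappa)^2Q=\frac{(1+\kappa)^2}\kappa\,Q .$$

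Thus $Q\ge\frac{2\kappa}{1+\kappa}\cdot\frac\mu2\|Y\|^2$. As $\mathcal P_0\ge0$ and $\frac{2\kappa}{1+\kappa}\le1$, we conclude that

$$\frac{2\kappa}{1+\kappa}\,e^{2t}\big(f(y)-f^\star\big)\le E(t)\le E(0).\qquad∎$$

### D.2 Proof of Theorem 3.5

Let $h=\varepsilon/\sqrt\mu$, $n=\lceil T/h\rceil$ and $t_k=\min\{kh,T\}$. Put

$$\zeta=\varepsilon(1+2\varepsilon)\le\tfrac38,\qquad\lambda=1-\zeta .$$

In (7)–(8), choose $\delta=\varepsilon^3/\mu$, $b=0$, and

$$a_k=\lambda^k,\quad\gamma_k=\frac{\mu\lambda^{k+1}}\zeta\quad(k\le n),\qquad a_d=\frac{\lambda^d}{\sqrt\zeta},\quad\gamma_d=0 .$$

Then $f\in\mathcal F_{\mu,L}$, $x^\star=0$ and $f^\star=0$. For all $k\le d$ we have $g_ka_k=\mu\lambda^{2k}/\zeta$. For $k\le n$,

$$\ell_ka_k-g_{k+1}a_{k+1}=\mu\lambda^{2k+1},\qquad\ell_kg_k=\mu^2\lambda^{2k+1}/\zeta^2 .$$

Condition (9) therefore reads $\mu(m+\delta)<\zeta^2$.

Let $y=x+\beta\dot x$. By (3),

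$$|\dot x_i(t)|\le2\int_0^t|\partial_if(y(s))|\,ds. \tag{26}$$

So $y$ satisfies (18) with $W(t,s)=2(t-s)+2\varepsilon^2/\sqrt\mu$. In Lemma B.2 we may take $\eta=h^2+2h\varepsilon^2/\sqrt\mu=\varepsilon\zeta/\mu$. The required margin is available, because

$$\mu(m+\delta)=\frac{\varepsilon\zeta}{1-\varepsilon\zeta}+\varepsilon^3<\varepsilon\zeta(1+\varepsilon)+\varepsilon^2\zeta=\zeta^2 .$$

Let $t\in[t_{k-1},t_k]$. Lemma B.2 and (26) give $x_i(t)=a_i$ and $\dot x_i(t)=0$ for $i>k$. Summing the geometric series,

$$\sum_{i>j}a_i^2=\frac{\lambda^{2j+2}+\lambda^{2d+1}}{1-\lambda^2}\qquad(0\le j\le n),$$

and the value at $j=0$ is $D$. Every $z\in x(t)+\mathbb R\dot x(t)$ therefore satisfies

$$\|z-x^\star\|^2\ge\sum_{i>k}a_i^2\ge\lambda^{2k}D\ge\lambda^2\lambda^{2t/h}D .$$

Here $\lambda^2\ge25/64>1/3$, and

$$-\log\lambda\le\zeta+\frac{\zeta^2}{2(1-\zeta)}\le\zeta+\frac45\zeta^2\le\varepsilon(1+4\varepsilon).$$

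This gives the stated rate. Finally, $D\ge\lambda^2/(1-\lambda^2)$ implies $g_1a_1=\mu\lambda^2/(1-\lambda)\le2\mu D$. By (15), $\Delta\le g_1a_1-\frac\mu2D\le\frac32\mu D$. ∎
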